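# Volume Limits of Convex Inner Approximations of Steady-State Security Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much volume the Brouwer self-mapping certificate of Nguyen, Dvijotham and Turitsyn can lose, and how much of the loss another convex inner approximation could recover. The networks have $n$ non-slack buses and fixed voltage magnitudes. The only operating limit is a fixed common margin on the line angles, which stay within one radian. Quality is measured by the covering ratio per bus, the $n$-th root of the covered fraction of the volume.

On every lossless network, whatever its impedances, the certificate achieves a ratio of order at least $n^{-1/2}$ around a loaded operating point and $n^{-1/3}$ around an unloaded one, up to a factor $O(\sqrt{\log n})$. Both exponents are optimal: on a ring with one weak line, no convex set of secure injections containing the operating point does better. On a second family of networks a parallelotope achieves a constant ratio, while the certificate keeps these exponents for every choice of faces and of line-by-line convex bounds. The guarantee fails with losses: on a loaded lossy chain, every convex inner approximation has an exponentially small ratio per bus.

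## I. Introduction

Dispatch and security assessment both require knowing which power injections a network can carry within its operating limits. These injections form the steady-state security set. The set is generally non-convex, and testing membership is NP-hard even on trees [2]. Convex subsets are therefore valuable, since they can be imposed in an optimization problem and every point in them is safe.

Nguyen, Dvijotham and Turitsyn [1] construct such subsets by finding a polytope of states that a fixed-point form of the power flow equations maps into itself. On two-dimensional cross sections of test systems, they report covering ratios between 0.036 and 0.53. They suggest two routes to larger regions: adding faces to the self-mapped polytope, and enclosing the nonlinear terms in polygons instead of rectangles. This raises the question of how much of the missing volume is due to the certificate and how much to convexity itself.

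Security regions go back to [3], and their construction by fixed-point methods to [4]. The norm-based certificates of [5] come with conservativeness estimates, which deteriorate for badly conditioned systems. The method of [1] was developed into explicit convex restrictions in [6]. For lossless networks with fixed voltages, the DC-angle test of [7] can fail on cycles. Rigorous replacements use the norm of the cutset projection [8] or error bounds for the DC solution [9]. Recent constructions are evaluated by relative volume or sampled coverage [10], [11]. To our knowledge, no earlier work bounds the volume of all convex inner approximations as the network grows, or shows that a certificate attains the best possible exponent.

In this work we prove both kinds of bound for the full-dimensional covering ratio. The table lists the lossless results as ratios per bus, up to constants depending on the loading and the margin.

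| Approximation and network | Loaded base point | Unloaded base point |
|---|---|---|
| Certificate of [1], every network (Theorem 1) | $\gtrsim n^{-1/2}/\sqrt{\log n}$ | $\gtrsim n^{-1/3}/\sqrt{\log n}$ |
| Any convex set through the base point, on a ring (Theorem 2) | $\lesssim n^{-1/2}$ | $\lesssim n^{-1/3}$ |
| Union of all line-by-line certificates, on networks where a convex set attains $1/160$ (Theorem 4) | $\lesssim (n/\log n)^{-1/2}$ | $\lesssim (n/\log n)^{-1/3}$ |

Theorem 3 treats lossy lines. The negative results use no complexity assumption. Their networks are instances of the model in [1], with the generation and thermal limits inactive. The guarantee is proved only for the lossless model below.

## II. Notation and a security set formulation

The network is a connected simple graph with buses $0,\dots,n$, where $n\ge2$, and $m$ lines. Bus $0$ is the slack bus, with $\theta_0=0$, and all voltage magnitudes are fixed. Line $e$ has ends $e^+$ and $e^-$, and $\nabla_e h=h(e^+)-h(e^-)$. The matrix $E\in\mathbb R^{m\times n}$ represents $\nabla$ on vectors vanishing at the slack bus. We write $[v]$ for the diagonal matrix of a vector $v$. Absolute values, powers of vectors and inequalities between vectors are taken entrywise. The letter $C$ denotes absolute constants.

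For lossless lines with coefficients $b_e>0$, the active injections $p\in\mathbb R^n$ and the operating limits are

$$p=E^T[b]\sin(E\theta),\qquad \|E(\theta-\theta^\star)\|_\infty\le\eta. \tag{1}$$

The base state $\theta^\star$ has injections $p^\star$. We assume

$$\|E\theta^\star\|_\infty\le\alpha,\qquad \eta>0,\qquad \alpha+\eta\le1 .$$

All admissible line angles thus have cosines in $[1/2,1]$. The unloaded case is $\alpha=0$.

The security set $\mathcal S$ consists of all $p$ for which (1) has a solution. The *covering ratio per bus* of $K\subseteq\mathcal S$ is

$$\kappa(K)=\left(\operatorname{vol}K/\operatorname{vol}\mathcal S\right)^{1/n},$$

with outer volume where needed. Losing a constant factor in each coordinate leaves $\kappa$ constant, so decay of $\kappa$ is more than the usual effect of high dimension. The results are expressed through

$$\Phi(n)=\min\left\{1,\ (n\eta^2)^{-1/3},\ (n\alpha\eta)^{-1/2}\right\},$$

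where the last term is omitted if $\alpha=0$.

Let $c_e=b_e\cos\nabla_e\theta^\star$, let $J=E^T[c]E$ be the base Jacobian, and let $\mathcal D=\{x:\|Ex\|_\infty\le1\}$.

**Lemma 1.** *We have $1\le\operatorname{vol}\mathcal D\le2^n$ and*

$$(\eta/2)^n\le\frac{\operatorname{vol}\mathcal S}{\det J\,\operatorname{vol}\mathcal D}\le(2\eta)^n .$$

*Proof.* The set $\mathcal D$ contains $[-\frac12,\frac12]^n$. The differences along a spanning tree are volume-preserving coordinates, in which $\mathcal D\subseteq[-1,1]^n$.

On the convex set $\theta^\star+\eta\mathcal D$, the Jacobian of $\theta\mapsto p$ lies between $J/2$ and $2J$ in the semidefinite order. The map is therefore injective there, and a change of variables gives the claim. ∎

## III. The covering ratio of the self-mapping certificate

### A. Fixed-point representation

Put $\tilde x=\theta-\theta^\star$ and $\tilde u=p-p^\star$. For the equations (1), the fixed-point form of [1] is

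$$\tilde x=J^{-1}\tilde u-J^{-1}E^T[c]\,r(E\tilde x), \tag{2}$$

with residuals

$$r_e(y)=\tan(\nabla_e\theta^\star)(\cos y-1)+(\sin y-y).$$

The residuals act on the line angles through the cutset projection $P=EJ^{-1}E^T[c]$ of [8].

Take the admissibility polytope $\{\tilde x:|E\tilde x|\le\ell\}$. In [1], the two nonlinear terms of $r_e$ are bounded in magnitude by $1-\cos\ell_e$ and $\ell_e-\sin\ell_e$. Since $\tan\alpha\le2\alpha$, their combined contribution is at most $\alpha\ell_e^2+\ell_e^3$. Hence the condition

$$t\mathbf 1+|P|(\alpha\ell^2+\ell^3)\le\ell\le\eta\mathbf 1 \tag{3}$$

implies the self-mapping condition of [1, Appendix A] whenever $\|EJ^{-1}\tilde u\|_\infty\le t$. By Brouwer's theorem, it certifies the polytope

$$\mathcal P_t=p^\star+tJ\mathcal D\subseteq\mathcal S .$$

The optimization problem in [1] uses a box of inputs and an input matrix $R$. With $R=J$ and box half-width $t/2$, a solution of (3) is a feasible point of that problem. It certifies

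$$\mathcal B_t=p^\star+J[-t/2,t/2]^n\subseteq\mathcal P_t .$$

### B. A guarantee for arbitrary impedances

The difficulty in solving (3) is feedback. A wide bound on one line enlarges its residual, which widens the bounds on other lines, possibly across many scales of impedance. The next lemma, proved in Appendix A, controls this process. Set

$$\Lambda=6\ln(1+m),\qquad H=1+\eta(\alpha+\eta)\Lambda .$$

Since $m\le n^2$, we have $H=O(\log n)$.

**Lemma 2.** *There is a monotone, subadditive, positively homogeneous function $N:\mathbb R_+^m\to\mathbb R_+$ such that, for all $g\ge0$,*

$$N(\mathbf 1)\le n,\qquad \big\||P|g\big\|_\infty\le2N(g),\qquad N\big((|P|g)^2\big)\le\Lambda N(g)^2 .$$

**Theorem 1 (Guaranteed covering ratio).** *On every lossless network of Section II, condition (3) has a solution for $t=\eta\Phi(n)/(5\sqrt H)$. The certified sets satisfy*

$$\kappa(\mathcal P_t)\ge\frac{\Phi(n)}{10\sqrt H},\qquad \kappa(\mathcal B_t)\ge\frac{\Phi(n)}{20\sqrt H}.$$

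*Proof.* Starting from $g_0=0$, define

$$\ell_i=t\mathbf 1+|P|g_i,\qquad g_{i+1}=\alpha\ell_i^2+\ell_i^3 .$$

Both sequences of vectors are nondecreasing. We show by induction that $N(g_i)\le\delta:=\eta/(4H)$.

Assume this for $g_i$ and put $w=|P|g_i$. Then $w\le2\delta\mathbf 1$, so

$$g_{i+1}\le(2\alpha t^2+4t^3)\mathbf 1+(2\alpha+8\delta)w^2 .$$

Lemma 2 gives

$$N(g_{i+1})\le n(2\alpha t^2+4t^3)+(2\alpha+8\delta)\Lambda\delta^2 .$$

By the choice of $t$, the first term is at most $(\frac2{25}+\frac4{125})\eta/H\le\delta/2$. The second is at most $2(\alpha+\eta)\Lambda\delta^2\le\delta/2$. This completes the induction.

It follows that $\ell_i\le(t+2\delta)\mathbf 1\le\eta\mathbf 1$, and the limit of the $\ell_i$ solves (3). Finally, Lemma 1 gives $\kappa(\mathcal P_t)\ge t/(2\eta)$ and $\kappa(\mathcal B_t)\ge t/(4\eta)$. ∎

## IV. The limits of convex inner approximation

### A. Lossless networks

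Consider a ring in which buses $j-1$ and $j$ are joined by a line with $b=1$, for $j=1,\dots,n$. A weak line with $b=1/n$ joins buses $n$ and $0$. The base angle is $\alpha$ at odd buses and $0$ at even buses.

**Theorem 2 (Convexity barrier).** *On this ring, every convex $K\subseteq\mathcal S$ satisfies $\kappa(K)\le C(n\eta^2)^{-1/3}$. If also $p^\star\in K$, then*

$$\kappa(K)\le C\,\Phi(n).$$

The angle across the weak line is the sum of all the other line angles. Its limit confines $\mathcal S$ to a thin neighborhood of a curved hypersurface. The curvature has both signs, so convex subsets can still be long in many directions. The following lemma, proved in Appendix B, shows that their volume is nevertheless small.

**Lemma 3.** *Let $L\subseteq[-0.9,0.9]^n$ be a convex body contained in one closed orthant. Suppose that $W(\xi)=\sum_j\arcsin\xi_j$ varies by at most $\Delta$ on $L$. Then, with $C_0=108\pi\mathrm e$, every $\zeta\in L$ satisfies*

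$$(\operatorname{vol}L)^2\prod_{j=1}^n|\zeta_j|\le(C_0\Delta/n)^n .$$

*Proof of Theorem 2.* Since $\kappa\le1$, we may enlarge $C$ and assume $n\ge20$. Since $\mathcal S$ is compact, we may assume that $K$ is closed and has positive volume. Deleting the weak line shows that $\det J\ge2^{-n}$. Thus $\operatorname{vol}\mathcal S\ge(\eta/4)^n$ by Lemma 1.

Let $z_j=\theta_j-\theta_{j-1}$. We use the volume-preserving affine coordinates

$$\xi_j=\sum_{i\ge j}p_i-\frac{\sin\theta_n^\star}{n}=\sin z_j+\frac{\sin\theta_n-\sin\theta_n^\star}{n}.$$

On $\mathcal S$ we have $|\xi_j-\sin z_j|\le\eta/n$, and hence $|\xi_j|\le\sin1+1/20<0.9$. The arcsine is 3-Lipschitz on $[-0.9,0.9]$, and $\sum_jz_j=\theta_n$. Therefore

$$|W(\xi)-\theta_n^\star|\le4\eta\quad\text{on }\mathcal S .$$

Cut $K$ by the coordinate hyperplanes and discard the pieces of volume zero. Lemma 3 applies to each of the at most $2^n$ remaining pieces, with $\Delta=8\eta$.

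If $\zeta$ is the centroid of a piece $L$, integration over its orthant and Jensen's inequality give

$$\prod_j|\zeta_j|\ge\int_L\exp\Big(-\sum_j\xi_j/\zeta_j\Big)d\xi\ge\mathrm e^{-n}\operatorname{vol}L .$$

Thus $(\operatorname{vol}L)^3\le(8\mathrm eC_0\eta/n)^n$. Summing over the pieces gives $(\operatorname{vol}K)^{1/n}\le C(\eta/n)^{1/3}$, which proves the first claim.

Now let $\alpha>0$, and let $K$ contain the base point $\xi^\star$, whose coordinates are $\pm\sin\alpha$. Applying Lemma 3 at the point of each piece that maximizes $\prod_j|\zeta_j|$ yields

$$\int_K\prod_j|\xi_j|^{1/2}d\xi\le2^n(8C_0\eta/n)^{n/2}.$$

For $s\in[0,1]$, the map $\xi\mapsto(\xi+s\xi^\star)/(1+s)$ sends $K$ into itself. Hence

$$\int_K\prod_j|\xi_j+s\xi_j^\star|^{1/2}d\xi\le2^{5n/2}(8C_0\eta/n)^{n/2}. \tag{4}$$

For every real $a$ we have $\int_0^1\ln|a+s|\,ds\ge-\ln(2\mathrm e)$. By Jensen's inequality, the average over $s$ of the integrand in (4) is therefore at least $(\sin\alpha/(2\mathrm e))^{n/2}$, for every $\xi$. Averaging (4) gives

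$$(\operatorname{vol}K)^{1/n}\le C\sqrt{\eta/(n\alpha)},$$

and so $\kappa(K)\le C(n\alpha\eta)^{-1/2}$. ∎

By Theorems 1 and 2, no convex construction around the base point can improve the worst-case ratio of [1] by more than a factor $C\sqrt H$. The barrier also limits unions of convex sets.

**Corollary 1.** *Covering half the volume of $\mathcal S$ on the ring requires at least $\frac12(n\eta^2/C^3)^{n/3}$ convex subsets of $\mathcal S$. For fixed $\eta$, a mixed-binary convex inner approximation that does so needs $\Omega(n\log n)$ binary variables.*

*Proof.* Sum the first bound of Theorem 2 over the subsets. Each assignment of the binary variables contributes one convex subset, however many continuous auxiliary variables are used. ∎

**Remark 1.** Adapting the individual bounds $\ell_e$, as proposed in [1], is essential. On the ring, at least a third of a current driven between the ends of the weak line takes the long path, so $\|P\|_\infty\ge n/3$. With all $\ell_e$ equal, (3) permits only $t=O(1/(n\alpha))$ under load and $t=O(n^{-1/2})$ without load.

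### B. Lossy networks

Consider the chain $0,1,\dots,n$ with unit voltage magnitudes and identical impedances $\sin\psi+\mathrm i\cos\psi$, so that $R/X=\tan\psi$. Each angle $z_j=\theta_{j-1}-\theta_j$ is limited to $[\alpha-\eta,\alpha+\eta]$. Define $\mathcal S$ and $\kappa$ as before, using the lossy active power equations.

**Theorem 3 (Exponential barrier).** *Let $\psi>0$, $0<\eta<\alpha$ and $\alpha+\eta+\psi\le1$. Every convex $K\subseteq\mathcal S$ satisfies*

$$\kappa(K)\le\sqrt{\frac{8}{\eta\sin2\psi}}\;\varrho^{-(n-3)/4},\qquad \varrho=\frac{\cos(\alpha-\eta-\psi)}{\cos(\alpha-\eta+\psi)}>1 .$$

*Proof.* Line $j$ delivers the power $x_j=\sin(z_j+\psi)-\sin\psi$, which ranges over an interval $I$ of length $|I|\ge\eta$. It draws the power $\lambda(x_j)=\sin(z_j-\psi)+\sin\psi$ from bus $j-1$. Differentiation gives

$$\lambda'=\frac{\cos(z-\psi)}{\cos(z+\psi)}\ge\varrho,\qquad \lambda''=\frac{\sin2\psi}{\cos^3(z+\psi)}\ge\sin2\psi .$$

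The injections are $p_n=-x_n$ and $p_j=\lambda(x_{j+1})-x_j$ for $j<n$. This triangular map is a volume-preserving bijection from $I^n$ onto $\mathcal S$.

Take two points of $K$ with flows $x$ and $x'$, and let $x''$ be the flows of their midpoint. Put $\gamma_j=(x_j+x_j')/2-x_j''$, so that $\gamma_n=0$. Downward induction shows that

$$\gamma_{j-1}=\frac{\lambda(x_j)+\lambda(x_j')}{2}-\lambda(x_j'')\ge\frac{\sin2\psi}{8}(x_j-x_j')^2+\varrho\gamma_j\ge0 .$$

Since $\gamma_1\le|I|$, we obtain for $j\ge2$

$$\frac{|x_j-x_j'|}{|I|}\le\sqrt{\frac8{\eta\sin2\psi}}\;\varrho^{-(j-2)/2}.$$

This also holds for $j=1$, where the right side exceeds one. The flows of $K$ therefore lie in a box with these relative side lengths. Their geometric mean is the stated bound. ∎

## V. Refinements of the certificate

Worst-case optimality leaves room for improvement on individual lossless networks. By Theorem 1, the possible gain in $\kappa$ is at most a factor $10\sqrt H/\Phi(n)$. We show that a gain of this size occurs, up to logarithms, and that neither refinement suggested in [1] obtains it.

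### A. Line-by-line certificates

Call $p^\star+\tilde u$ *certifiable line by line* if there are a compact convex set $\mathcal X$ with $0\in\mathcal X\subseteq\eta\mathcal D$, and convex sets $\mathcal N_e\subseteq\mathbb R^2$, with two properties:

1. For all $\tilde x\in\mathcal X$ and all $e$, the point $(\nabla_e\tilde x,\,r_e(\nabla_e\tilde x))$ lies in $\mathcal N_e$.
2. If $\tilde x\in\mathcal X$ and $(\nabla_e\tilde x,\rho_e)\in\mathcal N_e$ for all $e$, then $J^{-1}\tilde u-J^{-1}E^T[c]\rho\in\mathcal X$.

The sets may depend on $\tilde u$. Let $\mathcal C$ be the set of all such injections. Brouwer's theorem applied to (2) gives $\mathcal C\subseteq\mathcal S$.

The set $\mathcal C$ contains everything certified by the method of [1] at this base point. This holds for any admissibility polytope within the angle limits, and for rectangular or convex polygonal bounds on each nonlinear term.

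### B. A network with a large convex subset

Fix an integer $d\ge1$ and let $T=2^d$. Take hub buses $h_0,\dots,h_T$, where $h_0$ is the slack bus. Between each two consecutive hubs place $d$ middle buses, each joined to both hubs by lines with $b=1$. Orient these lines from the middle bus to the hub. Join $h_T$ to $h_0$ by a weak line $e_0$ with $b=d\cos\alpha/(2T)$.

The base angle is $0$ at the hubs and $\alpha$ at the middle buses. We have $n=(d+1)T$ and $T\ge n/\log_2n$.

**Theorem 4 (Gap on individual networks).** *On this network, $\mathcal S$ contains a parallelotope $K$ with $p^\star\in K$ and $\kappa(K)\ge1/160$, whereas*

$$\kappa(\mathcal C)\le C\,\Phi(n/\log_2n).$$

*Proof.* We first construct $K$. Hold the hubs at angle zero and give each middle bus $v$ the angle $\arcsin s_v$, where

$$\sin(\alpha-\eta/2)\le s_v\le\sin(\alpha+\eta/2).$$

The resulting injections $p(s)$ are linear in $s$. They equal $2s_v$ at bus $v$, and minus the sum of the adjacent $s_v$ at a hub. Let $K$ consist of all $p(s)+q$, where $q$ is supported on $h_1,\dots,h_T$ and $\|q\|_\infty\le\eta/(20T^2)$.

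To see that $K\subseteq\mathcal S$, continue the solution along $p(s)+\sigma q$ for $0\le\sigma\le1$. Within the limits, the Jacobian is a grounded Laplacian with conductances at least $1/(8T)$. In such a resistive network, the injections $q$ produce a current of at most $\|q\|_1$ on each line. Each line angle therefore changes at a rate of at most $8T\|q\|_1\le0.4\eta$. It starts within $\eta/2$ of its base value, so the continuation reaches $\sigma=1$ inside the limits.

We have $\operatorname{vol}K\ge\eta^n(10T^2)^{-T}$. Hadamard's inequality gives $\det J\le2^{dT}(2d)^T\le4^n$, so $\operatorname{vol}\mathcal S\le(16\eta)^n$ by Lemma 1. Hence

$$\kappa(K)\ge\tfrac1{16}(10\cdot4^d)^{-1/(d+1)}\ge\tfrac1{160}.$$

Next, let $p^\star+\tilde u\in\mathcal C$, and put $\hat x=J^{-1}\tilde u$ and $a=E\hat x$. Property 2 with $\tilde x=0$ and $\rho=0$ gives $\hat x\in\mathcal X$. At the point $\hat x/2\in\mathcal X$, both values $r_e(a_e/2)$ and $r_e(a_e)/2$ are allowed for $\rho_e$, independently on each line. All the resulting images respect the limit on $e_0$, so

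$$\sum_e|P_{e_0e}|\,\big|r_e(a_e/2)-r_e(a_e)/2\big|\le2\eta. \tag{5}$$

The coefficient $|P_{e_0e}|$ is the current on $e$ when a unit current is driven between the ends of $e_0$. The chain of hubs has the same effective conductance as $e_0$. This coefficient is therefore $1/(2d)$ for every $e\ne e_0$. On those lines,

$$\big|r_e(a_e/2)-r_e(a_e)/2\big|=\frac{|\sin(\alpha+a_e/2)|\,(1-\cos(a_e/2))}{\cos\alpha}\ge\frac{\chi(a_e)}{20},$$

where $\chi(y)=y^2|y+2\alpha|$. Here we used $|\sin y|\ge0.84|y|$ and $1-\cos(y/2)\ge0.12y^2$ for $|y|\le1$. Thus (5) implies

$$\sum_{e\ne e_0}\chi(a_e)\le80d\eta .$$

The values of $a_e$ on a spanning tree avoiding $e_0$ are volume-preserving coordinates for $\hat x$. With $\beta=T/(80\eta)$, the sum of $\beta\chi(a_e)$ over that tree is at most $n$. Consequently,

$$\operatorname{vol}\mathcal C\le\det J\;\mathrm e^{n}\Big(\int_{\mathbb R}\mathrm e^{-\beta\chi(y)}dy\Big)^n .$$

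If $\tau$ is the distance from $y$ to $\{0,-2\alpha\}$, then $\chi(y)\ge\tau^2\max\{\tau,\alpha\}$. The integral is therefore at most $4\min\{\beta^{-1/3},(\alpha\beta)^{-1/2}\}$. Lemma 1 and $\kappa\le1$ now give $\kappa(\mathcal C)\le C\,\Phi(T)$. ∎

**Remark 2.** The same volume bound holds for the convex restriction of [6] at this base point, although its self-mapped set need not contain $0$. That method bounds $r_e$ by the maximum of a convex majorant $\bar r_e$ and the minimum of a concave minorant $\underline r_e$, both vanishing at $0$. Since $r_e'(0)=0$, we have $\underline r_e\le0\le\bar r_e$. So $\rho=0$ is allowed, and again $\hat x\in\mathcal X$. The allowed interval then contains $[\underline r_e(a_e),\bar r_e(a_e)]$, which contains both values used in (5).

## VI. Conclusion

For lossless networks with fixed voltages and a common angle margin, the certificate of [1] has the best possible worst-case covering ratio per bus, within a factor $C\sqrt H$. For fixed $\alpha$ and $\eta$, the largest gain that another convex set can offer on an individual network is $n^{1/2}$ under load and $n^{1/3}$ without load, up to logarithms. Extra faces and tighter convex bounds on separate lines do not secure this gain. With losses, no convex method has an inverse-polynomial guarantee.

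These results are scaling laws for full-dimensional volume. The constants are not optimized, and the bounds do not predict the cross sections of particular test systems. We have not determined the exact logarithmic factors, or whether Theorem 1 extends to lossless networks with variable voltage magnitudes.

## Appendix A. Nonlinear bounding on arbitrary networks

We prove Lemma 2. The closest earlier results are the localization theorems [12], [13], which bound the spectral norm of the symmetrized matrix $|P|$ by $O(\log^2n)$ and $O(\log n)$, respectively. Passing from that norm to individual lines introduces impedance ratios. We avoid these by weighting with Green functions, as in the classical Littlewood–Paley identity, and by letting the ground vary. The absolute values are handled by an entropy estimate in the spirit of [13].

### A. A fixed ground

View the lines as conductances $c_e$, and write

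$$\langle h,h'\rangle=\sum_ec_e\,\nabla_eh\,\nabla_eh' .$$

Fix any bus $o$. Let $G_k$ be the potential of a unit current from bus $k$ to $o$, with $G_k(o)=0$. Kirchhoff's law, reciprocity and the maximum principle give

$$\langle G_k,h\rangle=h(k)-h(o),\qquad 0\le G_k(l)=G_l(k)\le G_l(l).$$

For $g\in\mathbb R^m_+$ define

$$\mu_k(e)=c_e\big(G_k(e^+)+G_k(e^-)\big),\qquad N_o(g)=\max_k\sum_e\mu_k(e)g_e .$$

**Lemma 4.** *For every $g\ge0$,*

$$\big\||P|g\big\|_\infty\le2N_o(g),\qquad N_o\big((|P|g)^2\big)\le\Lambda N_o(g)^2 .$$

*Proof.* For each line $f$, define the potential $\phi_f=g_fc_f(G_{f^+}-G_{f^-})$. It vanishes at $o$ and satisfies

$$\nabla_e\phi_f=P_{ef}g_f,\qquad \langle\phi_f,h\rangle=g_fc_f\nabla_fh .$$

By reciprocity, $\phi_f(k)=g_fc_f\nabla_fG_k$. Hence

$$\sum_f|\phi_f(k)|\le N_o(g)\quad\text{for every bus }k. \tag{6}$$

Since $(|P|g)_e=\sum_f|\nabla_e\phi_f|$, the first claim follows. It also settles the second claim when $N_o(g)=0$, so we now normalize $N_o(g)=1$.

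Let $\Psi\ge0$ be the even function with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(s)=1/(|s|+1/m)$. On $[-1,1]$ we have $|\Psi'|\le\ln(1+m)$. Taylor's theorem gives

$$B(s,s'):=\Psi(s)-\Psi(s')-\Psi'(s')(s-s')\ge\frac{(s-s')^2}{2(|s|+|s'|+1/m)} .$$

Fix a bus $k$ and set

$$Q_f=\langle\phi_f,\,G_k\Psi'(\phi_f)\rangle-\langle G_k,\Psi(\phi_f)\rangle .$$

The identities for $\phi_f$ and $G_k$, together with $|\phi_f|\le1$, give

$$Q_f=g_fc_f\nabla_f\big(G_k\Psi'(\phi_f)\big)-\Psi(\phi_f(k))\le\ln(1+m)\,\mu_k(f)g_f .$$

Therefore $\sum_fQ_f\le\ln(1+m)$.

On the other hand, a line $e$ with ends $i$ and $j$ contributes to $Q_f$ exactly

$$c_e\Big[G_k(i)\,B\big(\phi_f(j),\phi_f(i)\big)+G_k(j)\,B\big(\phi_f(i),\phi_f(j)\big)\Big].$$

This is at least $\mu_k(e)(\nabla_e\phi_f)^2/(2w_{ef})$, where

$$w_{ef}=|\phi_f(i)|+|\phi_f(j)|+1/m .$$

By (6), $\sum_fw_{ef}\le3$. The Cauchy–Schwarz inequality now yields

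$$\sum_e\mu_k(e)(|P|g)_e^2\le3\sum_e\mu_k(e)\sum_f\frac{(\nabla_e\phi_f)^2}{w_{ef}}\le6\sum_fQ_f\le\Lambda .$$

Maximizing over $k$ completes the proof. ∎

### B. Combining the grounds

*Proof of Lemma 2.* Define

$$N(g)=\inf\Big\{\sum_oN_o(g^o):\ g^o\ge0,\ g\le\sum_og^o\Big\},$$

where $o$ runs over all buses. This function is monotone, subadditive and positively homogeneous.

For the indicator $\mathbf 1_f$ of a line $f$, choose the ground $o=f^-$. Then

$$N(\mathbf 1_f)\le\max_kc_fG_k(f^+)=c_fG_{f^+}(f^+)=P_{ff}.$$

Hence $N(\mathbf 1)\le\operatorname{tr}P=\operatorname{tr}(J^{-1}J)=n$. The last two equalities are Foster's identity.

Now let $g\le\sum_og^o$, and put $\nu_o=N_o(g^o)$ and $\nu=\sum_o\nu_o$. Lemma 4 gives $\||P|g\|_\infty\le2\nu$. It also shows that terms with $\nu_o=0$ have $|P|g^o=0$. Omitting these terms, the Cauchy–Schwarz inequality gives

$$(|P|g)^2\le\sum_o\frac{\nu}{\nu_o}\,(|P|g^o)^2 .$$

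By Lemma 4, the value of $N_o$ on the $o$-th term is at most $\Lambda\nu\nu_o$. Thus $N((|P|g)^2)\le\Lambda\nu^2$. Taking the infimum over decompositions proves the two remaining claims. ∎

## Appendix B. Validation of the volume bound

Let $\omega_k$ be the volume of the Euclidean unit ball in $\mathbb R^k$. We use the Blaschke–Santaló inequality [14]: if a convex body $M\subset\mathbb R^k$ has its centroid at the origin, then its polar

$$M^\circ=\{v:v\cdot h\le1\text{ for all }h\in M\}$$

satisfies $\operatorname{vol}M\,\operatorname{vol}M^\circ\le\omega_k^2$.

Comparing the image of a gradient map with a polar body is a device familiar from [15]. Related inequalities for bodies on which a multilinear form is bounded appear in [16].

*Proof of Lemma 3.* After reflecting and reordering coordinates, write $\xi=(x,y)\in\mathbb R_+^{n_1}\times\mathbb R_+^{n_2}$ and $W=W_1(x)-W_2(y)$. Each $W_i$ is a sum of arcsines of nonnegative arguments, and so is convex. Let $X$ and $Y$ be the projections of $L$ onto the two factors. A factor of dimension zero has volume $\omega_0=1$.

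Take a slice $X_0=\{x:(x,y_0)\in L\}$ of positive $n_1$-dimensional volume, with centroid $x_0$. For $(x',y')\in L$, put

$$(\bar x,\bar y)=\tfrac13\big[(x_0,y_0)+\zeta+(x',y')\big].$$

If $h\in X_0-x_0$, both $(\bar x,\bar y)$ and $(\bar x+h/3,\bar y)$ belong to $L$. Convexity of $W_1$ gives

$$\tfrac13\operatorname{grad}W_1(\bar x)\cdot h\le W_1(\bar x+h/3)-W_1(\bar x)\le\Delta .$$

Thus $x'\mapsto\operatorname{grad}W_1(\bar x)$ maps $X$ into $3\Delta(X_0-x_0)^\circ$.

This map acts on each coordinate separately and is strictly increasing in it, so it is injective. Its $j$-th derivative is

$$\tfrac13\arcsin''(\bar x_j)\ge\bar x_j/3\ge\zeta_j/9 .$$

A change of variables and the Blaschke–Santaló inequality give

$$\operatorname{vol}X_0\,\operatorname{vol}X\prod_{j\le n_1}\zeta_j\le(27\Delta)^{n_1}\omega_{n_1}^2 .$$

The same argument for a slice $Y_0$ in the other direction gives

$$\operatorname{vol}Y_0\,\operatorname{vol}Y\prod_{j>n_1}\zeta_j\le(27\Delta)^{n_2}\omega_{n_2}^2 .$$

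By Fubini's theorem, $\operatorname{vol}L\le\operatorname{vol}Y\,\sup\operatorname{vol}X_0$ and $\operatorname{vol}L\le\operatorname{vol}X\,\sup\operatorname{vol}Y_0$. Multiplying these bounds, we obtain

$$(\operatorname{vol}L)^2\prod_j\zeta_j\le(27\Delta)^n(\omega_{n_1}\omega_{n_2})^2 .$$

The product of the two unit balls lies in a ball of radius $\sqrt2$, so $(\omega_{n_1}\omega_{n_2})^2\le2^n\omega_n^2$. Finally,

$$\omega_n\mathrm e^{-n/2}\le\int_{\mathbb R^n}\mathrm e^{-n\|x\|_2^2/2}dx=(2\pi/n)^{n/2}.$$

Together these give the bound $(108\pi\mathrm e\,\Delta/n)^n$. ∎
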